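# Curvature and the Cost of Denied Observation in Valid Utility Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a valid utility game with a monotone submodular objective, making $k\le n-2$ of the $n$ agents blind or isolated lowers the price of anarchy to $1/(2+k)$. On an information graph with at least one edge and $\tau$ distinct views, the price of anarchy is $1/(1+\tau)$. We sharpen both results in terms of the curvature $c\in(0,1]$ of the objective and recover them at $c=1$. For blind and isolated agents, we find the exact price of anarchy for every $c$ and every mix of the two kinds. It never falls below $1-c$, however many agents are compromised. For an arbitrary graph, we characterize it exactly by a linear program of exponential size, and within a logarithmic factor by one of polynomial size. We obtain a closed form when $c$ exceeds an explicit graph-dependent threshold, and for every $c$ on regular graphs with distinct views. We also find the exact value for marginal contribution utilities with blind and isolated agents, provided that two agents remain uncompromised.

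## I. Introduction

A multiagent optimization problem can be decentralized by giving each agent a utility function and letting the agents reach an equilibrium. If the objective is monotone and submodular and the utilities form a *valid utility game*, every equilibrium attains at least half of the optimum [2]. This guarantee requires that all agents observe one another.

Grimsman, Seaton, Marden, and Brown [1] studied the loss of that ability. Their main theorem gives a price of anarchy of $1/(2+k)$ when $k\le n-2$ agents are *blind* (they see nobody) or *isolated* (they also cannot be seen). Grimsman, Brown, and Marden [3] extended it to every information graph with an edge, obtaining $1/(1+\tau)$, where $\tau$ counts the agents' distinct views. Later work computes and optimizes the price of anarchy of local utility rules for separable resource allocation objectives [4], [5].

The bounds in [1], [3] are tight, but their worst cases rely on actions that other actions can render worthless. The standard measure of such redundancy is the *curvature* $c$ [6]. Under full observation, it improves $1/2$ to $1/(1+c)$ [2], [7]. Under limited observation, curvature-type bounds are known for algorithms that follow marginal gains [8], [9]. Those analyses do not cover general valid utilities, which can reward an agent for the redundancy among the agents it observes.

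This paper supplies the dependence on curvature for the whole class of valid utility games. Theorem 1 gives the exact price of anarchy for blind and isolated agents. For every $c<1$, it replaces a guarantee that vanishes as $k$ grows by one that is at least $1-c$. It also shows that the equivalence of blindness and isolation found in [1] fails for $0<c<1$: with two or more blind agents, blindness is strictly worse.

Does a constant guarantee survive other patterns of lost observation? Theorem 2 treats arbitrary graphs and strictly improves the bound of [3] for every $c<1$. The answer depends on how the views overlap as well as on their number. In particular, $k$ partially blind agents can still force a price of anarchy arbitrarily close to $1/(1+c(k+1))$. Theorem 3 gives the corresponding refinement of the marginal contribution theorem of [1].

### A. Model Preliminaries

Each agent $i\in N=\{1,\dots,n\}$ has a finite action set containing an opt-out action $\emptyset$. Let $E$ be the set of pairs $(i,a_i)$ with $a_i\ne\emptyset$. We identify a profile $a$ with a subset of $E$, and write $a_S$ for the profile in which the agents outside $S$ opt out. We abbreviate $S\setminus\{i\}$ to $S-i$. For a vector $x$, we write $x(S)=\sum_{i\in S}x_i$.

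A *polymatroid function* is a normalized, nondecreasing, submodular set function. For any set function $f$, let $f(e\mid S)=f(S\cup\{e\})-f(S)$. The objective $W$ is a polymatroid function on $E$. This includes any monotone submodular function of the selected resources that vanishes on the empty set.

The objective has *curvature at most $c$* if
$$W(e\mid S)\ge(1-c)W(e)\qquad\text{for all } S\subseteq E,\ e\in E\setminus S.$$
Throughout, $c\in(0,1]$. The case $c=1$ imposes no restriction. Note that curvature is measured on agent–action pairs. As an example with $c<1$, suppose each target is within reach of at most $t$ pairs, each of which detects it independently with probability at most $p<1$. The expected value of the detected targets then has curvature at most $1-(1-p)^{t-1}$.

### B. Utility Design

**Definition 1** ([2]). Utilities $U_1,\dots,U_n$ form a *valid utility game* (VUG) if every profile $a$ satisfies

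1. $U_i(a)\ge W(a)-W(a_{N-i})$ for all $i$, and
2. $\sum_iU_i(a)\le W(a)$.

The *marginal contribution* (MC) utilities satisfy 1) with equality, and they satisfy 2) by submodularity.

### C. Compromised Agents and Information Graphs

An *information graph* $G$ assigns each agent a *view* $V_i\subseteq N$ with $i\in V_i$. Its edges are the pairs $(j,i)$ with $j\in V_i-i$. As in [1], [3], agent $i$ maximizes $\tilde U_i(a)=U_i(a_{V_i})$.

The classes of agents with equal views are called *groups*, and $\tau$ is their number. A group $T$ has a common view $V_T\supseteq T$ and a set of *outsiders* $O_T=V_T\setminus T$. The agents observed from a set $S$ form the set
$$\Gamma(S)=\bigcup_{i\in S}(V_i-i).$$

In the model of [1], there are disjoint sets $B$ and $I$ of blind and isolated agents. With $K=B\cup I$ and $k=|K|$, the views are $V_i=\{i\}$ for $i\in K$ and $V_i=N\setminus I$ otherwise. We omit the disabled agents of [1], since one such agent gives a price of anarchy of $0$ even for additive objectives.

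### D. Measuring Performance: Price of Anarchy

A random profile $a$ is a *coarse correlated equilibrium* if $\mathbb E\,\tilde U_i(a)\ge\mathbb E\,\tilde U_i(a_i',a_{N-i})$ for every agent $i$ and every fixed action $a_i'$. Define
$$\mathrm{PoA}_c(G)=\inf\frac{\mathbb E\,W(a)}{\max_{a'}W(a')}.$$
The infimum runs over all VUGs with curvature at most $c$ and positive optimum, and over all their coarse correlated equilibria under $G$. We write $\mathrm{PoA}^{\rm MC}_c(G)$ when the utilities are restricted to MC. Lemma 1 shows that both infima are attained at pure Nash equilibria, so every result also holds for the pure price of anarchy used in [1], [3].

## II. Results

### A. Effects of Curvature on Blindness and Isolation

**Theorem 1.** *Let $G$ have blind agents $B$ and isolated agents $I$, with $k=|B|+|I|$. If some agent observes another, then*
$$\mathrm{PoA}_c(G)=\begin{cases}\dfrac{k+1-ck}{k+1+c},&|B|\le1,\\[3mm]\max\left\{1-c,\ \dfrac{k-c(k-1)}{k+2c}\right\},&|B|\ge2.\end{cases}\tag{1}$$
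*If no agent observes another, then $\mathrm{PoA}_c(G)=1-c+c/n$.*

At $c=1$, both lines of (1) equal $1/(2+k)$. At $k=0$, we recover $1/(1+c)$. In the boundary case $c=1$, $k=n-1$, $B\neq\emptyset$, the value is $1/(n+1)$. This agrees with [3] and differs from the $1/n$ stated in [1], whose proof treats $k<n-1$.

The maximum in (1) equals $1-c$ exactly when $c\le1/2$. In that range, two blind agents are as costly as any larger number. The reason is that two visible, redundant agents can both be paid only their marginal contributions. The leftover welfare can then be paid to an observer that contributes nothing. Expressions shaped like the first line of (1) and like the edgeless case arise for the greedy algorithm in [8], where no such payments occur.

The proof uses a lemma that describes the worst case on every graph through a polymatroid function $g$ on the agents. Write $g_i=g(\{i\})$ and
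$$X_g=\sum_{i\in N}g_i,\qquad \phi(g)=(1-c)X_g+c\,g(N),\qquad D_T(g)=g(V_T)-\sum_{j\in O_T}g(j\mid V_T-j).$$
The quantity $D_T$ is linear in $g$. Monotonicity and the submodular inequality $\sum_{i\in V}g(i\mid V-i)\le g(V)$ give
$$0\le\sum_{i\in T}g(i\mid V_T-i)\le D_T(g)\le g(V_T),\qquad D_T(g)\le g(V_T-j)\quad(j\in O_T).\tag{2}$$

Call $(g,u,s)$ *feasible* if $g\ne0$ is a polymatroid function on $N$, the vectors $u,s\in\mathbb R^N$ are nonnegative, and
$$u_i\ge(1-c)g_i+c\,g(i\mid V_i-i)\quad\text{for all } i,\tag{F1}$$
$$u(T)\le(1-c)\sum_{i\in T}g_i+cD_T(g)\quad\text{for all groups } T,\tag{F2}$$
$$(1-c)s_i\le u_i\quad\text{for all } i,\tag{F3}$$
$$s(S)\le g(\Gamma(S))\quad\text{for all } S\subseteq N.\tag{F4}$$
The *ratio* of the triple is $(u(N)+c\,s(N))/\phi(g)$. Informally, $u_i$ is the utility that agent $i$ perceives at equilibrium, and $s_i$ is the overlap between its optimal action and the actions it observes.

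**Lemma 1.** *For every $G$ and $c$, the quantity $1/\mathrm{PoA}_c(G)$ is the largest ratio of a feasible triple. The same holds for $1/\mathrm{PoA}^{\rm MC}_c(G)$ if equality is required in (F1). Both values are attained at pure Nash equilibria.*

After scaling to $\phi(g)=1$, this is a linear program over a polytope. Its proof uses the decomposition of a function of bounded curvature from [10] and the usual extension of equilibrium bounds to expectations [11]. It also uses the device from [3] of altering the MC utilities only at the perceived equilibrium profiles. Finally, we need Edmonds' theorem [12]: for a polymatroid function $\psi$ on $N$ and $v\in[0,\infty]^N$,
$$\max\{s(N):0\le s\le v,\ s(S)\le\psi(S)\ \ \forall S\}=\min_{S\subseteq N}\{\psi(S)+v(N\setminus S)\}.\tag{3}$$
We apply it to the polymatroid function $\psi(S)=g(\Gamma(S))$ with $v_i=u_i/(1-c)$, taking $v_i=\infty$ when $c=1$. The constraints in (3) are then (F3) and (F4).

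*Proof of Lemma 1.* **From a game to a triple.** Fix a VUG, an equilibrium $a$, and an optimal profile $o$. Define $h$ on subsets of $E$ by
$$W(A)=(1-c)\sum_{e\in A}W(e)+c\,h(A).$$
Then $h$ is normalized and submodular, and $h(e)=W(e)$. It is nondecreasing by the curvature bound. Set $g(S)=\mathbb E\,h(a_S)$ and $u_i=\mathbb E\,U_i(a_{V_i})$. Then $g$ is a polymatroid function, and
$$\mathbb E\,W(a_S)=(1-c)\sum_{i\in S}g_i+c\,g(S).$$
In particular, $\mathbb E\,W(a)=\phi(g)$.

Condition 1) of Definition 1 at the profile $a_{V_i}$ gives (F1). At the profile $a_{V_T}$, each outsider receives at least its marginal contribution, and each agent outside $V_T$ receives at least $0$. Condition 2) therefore gives (F2). The equilibrium condition and 1) also give
$$u_i\ge\mathbb E\,U_i(o_i,a_{V_i-i})\ge(1-c)W(o_i)+c\,\mathbb E\,h(o_i\mid a_{V_i-i}).\tag{4}$$

Let $s$ and $S$ attain the two sides of (3). When $c=1$, we have $S=N$. Then
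$$W(o)\le(1-c)\sum_{i\in S}W(o_i)+c\,h(o_S)+\sum_{i\notin S}W(o_i)\tag{5}$$
$$\le\sum_{i\in S}\Big[(1-c)W(o_i)+c\,\mathbb E\,h(o_i\mid a_{V_i-i})\Big]+c\,g(\Gamma(S))+\sum_{i\notin S}W(o_i)\tag{6}$$
$$\le u(S)+c\,g(\Gamma(S))+v(N\setminus S)\tag{7}$$
$$=u(N)+c\,s(N).\tag{8}$$
Here (5) follows from subadditivity. For (6), use $h(o_S)\le h(a_{\Gamma(S)})+\sum_{i\in S}h(o_i\mid a_{\Gamma(S)})$ and $V_i-i\subseteq\Gamma(S)$, and take expectations. Inequality (7) applies (4) to every agent. Equality (8) follows from (3) and $v_i=u_i+cv_i$.

If $g=0$, then $u=s=0$, contradicting $W(o)>0$. The triple is therefore feasible, and its ratio is at least $W(o)/\mathbb E\,W(a)$.

**From a triple to a game.** Given a feasible triple, let $r_i=u_i-(1-c)s_i\ge0$. Give agent $i$ three distinct actions $\emptyset,a_i,o_i$. Each of the last two may be regarded as a separate resource. For $P,Q\subseteq N$, define
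$$h(a_P\cup o_Q)=r(Q)+\min_{S\subseteq Q}\{g(P\cup\Gamma(S))+s(Q)-s(S)\}.$$

This function is normalized. To see that it is nondecreasing, take a minimizer $S'$ for a larger pair $(P',Q')$ and use $S'\cap Q$ for $(P,Q)$. To see that it is submodular, take minimizers $S,S'$ for any two pairs. Use $S\cup S'$ for their union and $S\cap S'$ for their intersection. The terms in $r$ and $s$ are additive. The required inequality for the remaining terms follows from submodularity and monotonicity of $g$, since $\Gamma(S\cup S')=\Gamma(S)\cup\Gamma(S')$ and
$$(P\cap P')\cup\Gamma(S\cap S')\subseteq(P\cup\Gamma(S))\cap(P'\cup\Gamma(S')).$$

The definition of $h$ and (F4) yield
$$h(a_P)=g(P),\qquad h(o_Q)=r(Q)+s(Q),\qquad h(o_i\mid a_{V_i-i})=r_i.$$
Let $W(A)=(1-c)\sum_{e\in A}h(e)+c\,h(A)$. This polymatroid function has curvature at most $c$, and
$$W(a)=\phi(g),\qquad W(o)=r(N)+s(N)=u(N)+c\,s(N),\qquad W(o_i\mid a_{V_i-i})=u_i.$$

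Use the MC utilities everywhere, except that $U_i(a_{V_i})=u_i$. At the profile $a_{V_T}$, only the utilities of members of $T$ have been changed. Thus (F1) and (F2) give the two conditions of Definition 1. If (F1) holds with equality, no utility has changed.

At the profile $a$, agent $i$ perceives utility $u_i$. It would perceive $u_i$ after switching to $o_i$, and $0$ after opting out. Hence $a$ is a pure Nash equilibrium, and $W(o)/W(a)$ equals the ratio of the triple. ∎

Call $u$ *full* if it satisfies (F1) and meets every constraint (F2) with equality. By (2), every $g$ admits a full $u$. Summing (F2) and using $s(N)\le g(N)$ shows that every feasible triple satisfies
$$\frac{u(N)+c\,s(N)}{\phi(g)}\le1+\frac{c\sum_TD_T(g)}{\phi(g)},\tag{9}$$
with equality if $u$ is full and $s(N)=g(N)$. Most of our examples use the polymatroid functions
$$g^x(S)=\min\{1,x(S)\},\qquad x\in[0,1]^N.$$

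*Proof of Theorem 1.* Take a feasible triple, scaled so that $g(N)=1$. An agent with view $\{i\}$ forms its own group and has $u_i=D_{\{i\}}(g)=g_i$ and $s_i=0$. If all views have this form, the ratio is $X_g/((1-c)X_g+c)$. This increases with $X_g\le n$, and $g^x$ with $x\equiv1$ attains $X_g=n$. That proves the last claim.

Otherwise $T=N\setminus K$ is a group. Let $y=\sum_{i\in K}g_i\le k$ and $w=\sum_{i\in T}g_i$, and note that $D_T\le1$. By (9), the ratio is at most
$$1+\frac{c(y+D_T)}{(1-c)(y+w)+c}.\tag{10}$$
We first prove the lower bounds on the price of anarchy.

- If $|B|\le1$, then $D_T=g(T)\le w$. Thus (10) is at most $1+cz/((1-c)z+c)$, where $z=y+D_T\le k+1$. This increases with $z$, and at $z=k+1$ it equals $(k+1+c)/(k+1-ck)$.
- If $c\ge1/2$, then (10) is at most $1+c(y+1)/((1-c)y+c)$. This is nondecreasing in $y$, and at $y=k$ it equals $(k+2c)/(k-c(k-1))$.
- If $c\le1/2$, then (F3) and (F2) give
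$$u(N)+c\,s(N)\le y+\frac{u(T)}{1-c}\le y+w+\frac c{1-c}=\frac{\phi(g)}{1-c}.$$

For tightness, take $g=g^x$, with $x_i=u_i=1$ and $s_i=0$ on $K$.

If $|B|\le1$, set $x_i=u_i=s_i=1/|T|$ on $T$. Then $D_T=1$, and (F1)–(F3) hold. For (F4), let $S$ meet $T$. If $|B|=1$, then $\Gamma(S)$ contains the blind agent. If $B=\emptyset$, then $|T|\ge2$, so $\Gamma(S)$ contains at least $|S\cap T|$ members of $T$. In both cases (F4) holds, and the ratio is $(k+1+c)/(k+1-ck)$.

If $|B|\ge2$, set $x=0$ on $T$. Every blind agent has zero marginal value under $g$ in $V_T$, so $D_T=1$. Give one agent of $T$ the values $u_i=c$ and $s_i=\min\{1,c/(1-c)\}$, with $s_i=1$ at $c=1$. Give the other members of $T$ zero. This triple is feasible, and its ratio is $(k+c+cs_i)/((1-c)k+c)$. That equals $(k+2c)/(k-c(k-1))$ for $c\ge1/2$ and $1/(1-c)$ for $c\le1/2$. ∎

### B. Arbitrary Information Graphs

The program in Lemma 1 is exact but has exponential size. We now relate it to two graph parameters. For $x\ge0$, let
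$$\delta_T(x)=x(V_T)-\max_{j\in O_T}x_j,$$
where an empty maximum is $0$. Each $\delta_T$ is a minimum of sums of coordinates, so it is concave and nondecreasing. Define
$$\gamma=\min\{x(N):x\ge0,\ \delta_T(x)\ge1\ \ \forall T\},\qquad L_c=\max_{x\in[0,1]^N}\frac{\sum_T\min\{1,\delta_T(x)\}}{(1-c)x(N)+c}.$$

The number $\gamma$ is a fractional domination number: every view must carry unit weight, even after any one outsider is removed. Since $x(T)\le\delta_T(x)\le x(N)$, we have $1\le\gamma\le\tau$. Both parameters are values of polynomial-size linear programs, the second after normalizing its denominator. Let $\Delta=\max_i|V_i|$ and $H_\Delta=\sum_{r=1}^\Delta1/r$.

**Theorem 2.** *(a) For every $G$ and $c$,*
$$1-c+\frac{cL_c}{H_\Delta}\le\frac1{\mathrm{PoA}_c(G)}\le1+cL_c\le1+c\tau.\tag{11}$$
*(b) Suppose that $G$ has an edge and that one of the following holds:*

- *(i) $c\ge(1-c)\max\{1,\tau-\gamma\}$;*
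- *(ii) $\gamma=\tau$;*
- *(iii) all views are distinct, and every agent observes exactly $d$ others and is observed by exactly $d$ others. In this case $\tau=n$ and $\gamma=n/d$.*

*Then*
$$\frac1{\mathrm{PoA}_c(G)}=1+\frac{c\,\tau}{(1-c)\gamma+c}.\tag{12}$$

Condition (i) holds on every graph with an edge once $c\ge1-1/n$. At $c=1$, (12) is the main theorem of [3]. For all $c$, part (a) determines the price of anarchy in polynomial time within a factor of $1+H_\Delta$.

In case (iii), formula (12) reads
$$\frac1{\mathrm{PoA}_c(G)}=1+\frac{cnd}{(1-c)n+cd}.$$
For fixed $d$ and $c<1$, this is bounded independently of $n$, whereas the bound of [3] is $n+1$. It also increases with $d$ when $c<1$, so within this family more observation gives a weaker guarantee.

*Proof.* **The guarantee in (a).** Take a feasible triple with $g(N)=1$, and put $x_i=g_i$. By (2) and subadditivity, $D_T(g)\le\min\{1,\delta_T(x)\}$. By (9), the ratio is at most $1+cL_c$. Moreover,
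$$\min\{1,\delta_T(x)\}\le\min\{1,x(N)\}\le(1-c)x(N)+c$$
for every $x\ge0$, so $L_c\le\tau$.

**The example in (a).** Let $x$ attain $L_c$, and let $N_\lambda=\{i:x_i\ge\lambda\}$. Define
$$g(S)=\frac1{H_\Delta}\sum_{r=1}^\Delta\frac1r\int_0^{1/r}\min\{r,|S\cap N_\lambda|\}\,d\lambda.$$
This is a polymatroid function with $g_i\le x_i$ and $g(N)\le1$. Hence $\phi(g)\le(1-c)x(N)+c$.

Fix a group $T$. Delete from $V_T$ an outsider of largest weight, if there is one. List the remaining weights as $y_1\ge\dots\ge y_\Delta$, padding with zeros, so that $\sum_ry_r=\delta_T(x)$. If $0<\lambda\le y_r$, then $V_T$ and every set $V_T-j$ with $j\in O_T$ contain at least $r$ members of $N_\lambda$. For these $\lambda$, the integrand has $D_T=r$. For all other $\lambda$, it has $D_T\ge0$ by (2). Linearity gives
$$H_\Delta D_T(g)\ge\sum_{r=1}^\Delta\min\{1/r,y_r\}\ge\min\{1,\delta_T(x)\}.$$
To check the last step, note that if $y_r\ge1/r$ for some $r$, then each of the first $r$ terms is at least $1/r$. Otherwise the sum equals $\delta_T(x)$.

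Take $u$ full and $s=0$. Since $X_g\ge\phi(g)$, the ratio is
$$\frac{(1-c)X_g+c\sum_TD_T(g)}{\phi(g)}\ge1-c+\frac{cL_c}{H_\Delta}.$$

**The guarantee in (b).** Let $q=(1-c)\gamma+c$. By (a), it suffices to prove $L_c\le\tau/q$. Fix $x$, and let $\Psi=\sum_T\min\{1,\delta_T(x)\}$.

In cases (i) and (ii), we have $(1-c)\tau\le q$. For each group $T$, add weight $1-\min\{1,\delta_T(x)\}$ to one of its members. The resulting vector satisfies all the constraints defining $\gamma$, so $x(N)\ge\gamma-(\tau-\Psi)$. Therefore
$$\tau\big((1-c)x(N)+c\big)\ge\tau q-(1-c)\tau(\tau-\Psi)\ge q\Psi.$$

In case (iii), every group is a single agent with $d$ outsiders. Bounding each maximum below by an average gives
$$\sum_i\delta_{\{i\}}(x)\le\sum_i\Big[x(V_i)-\frac{x(V_i-i)}d\Big]=d\,x(N).$$
Thus $\gamma\ge n/d$, and $x\equiv1/d$ attains this value. Also $\Psi\le\min\{n,d\,x(N)\}$, so
$$(1-c)x(N)+c\ge\Psi\Big(\frac{1-c}d+\frac cn\Big)=\frac{q\Psi}\tau.$$

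**The example in (b).** Let $x$ attain $\gamma$. Any such $x$ lies in $[0,1]^N$, because lowering a larger coordinate to $1$ preserves the constraints. For $g=g^x$, we have $g(N)=1$, $\phi(g)=q$, and $D_T(g)=1$ for every group. Take $u$ full. By the equality case of (9), it remains to choose the minimizer $x$ so that some $s$ with $s(N)=1$ satisfies (F3) and (F4).

In case (iii), take $x\equiv1/d$ and $s\equiv1/n$. Then $u_i\ge(1-c)/d\ge(1-c)s_i$, and $g(\Gamma(S))=1$ for every nonempty $S$.

In the other cases, we can arrange that
$$u(T)=(1-c)x(T)+c\ge1-c\qquad\text{for every group } T.\tag{13}$$
In case (i), this follows from $c\ge1/2$. In case (ii), choose a minimizer with $x(T)=1$ for all $T$. Let $O=\bigcup_TO_T$.

If $O=\emptyset$, then every view is a group, and some group $T_0$ has at least two members. Spread unit weight uniformly within each group. Set $s=x$ on $T_0$ and $s=0$ elsewhere. Then (F3) follows from (F1), and (F4) holds because $|\Gamma(S)\cap T_0|\ge|S\cap T_0|$.

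If $O\ne\emptyset$, then within each group that meets $O$, move all weight from the members outside $O$ to a member in $O$. An agent outside $O$ lies only in its own group's view, so no $\delta_T$ decreases. Group totals are unchanged. The new $x$ is therefore a minimizer, and any full $u$ for it satisfies (13).

For a group $T_0$ meeting $O$, all the weight in $V_{T_0}$ now lies in $O$. Hence $g(O)=1$. Consider any $S\subseteq N$. If $S$ meets every group, then $\Gamma(S)\supseteq O$, so $g(\Gamma(S))=1$. If $S$ misses a group, then $v(N\setminus S)\ge1$ by (13). The minimum in (3) is thus $1$, which supplies the required $s$. ∎

The last bound in (11) is the best possible in terms of $\tau\ge2$ and $c$ alone, as the following result shows.

**Corollary 1.** *Suppose $k\ge1$ agents have arbitrary views and all other agents observe everyone. The infimum of $\mathrm{PoA}_c(G)$ over all $n$ and all such graphs is $1/(1+c(k+1))$.*

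*Proof.* These graphs have $\tau\le k+1$, so (11) gives the lower bound. For tightness, let the unrestricted agents form a set $T$ of size $t\ge3$, and fix $j\in T$. Give each of the other $k$ agents $i$ the view $(T-j)\cup\{i\}$. Set $x_i=1/(t-2)$ and $s_i=1/t$ on $T$, with both zero elsewhere. Take $g=g^x$ and $u$ full.

All $k+1$ groups have $D=1$. Constraint (F3) holds because $s\le x$, and (F4) holds because $g(\Gamma(S))=1$ whenever $S$ meets $T$. By (9), the ratio is
$$1+\frac{c(k+1)}{(1-c)t/(t-2)+c},$$
which tends to $1+c(k+1)$ as $t\to\infty$. ∎

**Remark.** For fixed $c<1$, the logarithmic gap in (11) can occur. Take $m$ blind agents and a suitably divisible integer $M$. For each $j=2,\dots,m$, add $M/(j(j-1))$ agents that each observe exactly $j$ blind agents, spread evenly over the $j$-subsets. Placing weight $1/m$ on each blind agent gives $L_c\ge M(H_m-1)/m$.

Now fix any $g$, and let $p_j$ be its average on the $j$-subsets of the blind agents. An observer $i$ of a set $J$ satisfies
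$$D_{\{i\}}(g)\le g(J)-\sum_{l\in J}g(l\mid J-l)+(m+1)g_i.$$
The first two terms form Han's dual total correlation [13], and they average to $j(j-1)\big(\frac{p_{j-1}}{j-1}-\frac{p_j}j\big)$. Summing over all observers telescopes. Including the blind agents, we obtain $\sum_TD_T(g)\le(M/m+m+1)X_g$. By (9) and $\phi(g)\ge(1-c)X_g$,
$$\liminf_{M\to\infty}\,(1+cL_c)\,\mathrm{PoA}_c(G)\ge(1-c)(H_m-1),$$
while $\Delta=m+1$.

### C. Marginal Contribution Utilities

We return to blind and isolated agents. The MC utilities never pay out leftover welfare, and under them blindness is less costly than isolation.

**Theorem 3.** *Let $G$ have blind agents $B$, isolated agents $I$, and at least two uncompromised agents. Set $\ell=|I|+1+c\max\{|B|-1,0\}$. Then*
$$\mathrm{PoA}^{\rm MC}_c(G)=\frac{(1-c)\ell+c}{\ell+c}.$$

The first blind agent therefore costs nothing, and each further one counts as $c$ isolated agents. At $c=1$, we recover the values in [1, Theorem 2]: $1/(1+k)$ if $B\ne\emptyset$, and $1/(2+k)$ otherwise.

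*Proof.* Take a feasible triple with equality in (F1) and $g(N)=1$. Let $T=N\setminus K$, and define
$$\beta=g(B),\quad y=\sum_{i\in K}g_i,\quad p=\sum_{i\in T}g(i\mid V_T-i),\quad\omega=\sum_{i\in T}g_i-p\ge0,\quad\sigma=s(T).$$
Submodularity gives $p\le g(V_T)-g(B)\le1-\beta$, and monotonicity gives $y\le|I|+|B|\beta$. Since $\beta=0$ when $B=\emptyset$,
$$y+p\le|I|+1+\beta\max\{|B|-1,0\}.\tag{14}$$
The numerator and denominator of the ratio are
$$Z=y+p+(1-c)\omega+c\sigma,\qquad\phi=(1-c)(y+p+\omega)+c.$$
By (F4) and (F3), we have $\sigma\le1$ and $(1-c)\sigma\le p+(1-c)\omega$. If $c=1$, then (14) gives $Z/\phi\le\ell+1$, as required.

For $c<1$, let $\mu=1+(1-c)(\omega-\sigma)$, so that $\phi-(1-c)Z=c\mu$. The two bounds on $\sigma$ imply
$$\mu\ge c+(1-c)\omega\ge c,\qquad\mu\ge1-p\ge\beta.$$
Combining these with (14) gives $y+p\le\mu\ell/c$. With $q=(1-c)\ell+c$, it follows that
$$\phi\le(1-c)\frac{\mu\ell}c+\mu=\frac{\mu q}c.$$
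Hence
$$(1-c)Z=\phi-c\mu\le\phi\Big(1-\frac{c^2}q\Big)=(1-c)\,\phi\,\frac{\ell+c}q,$$
which proves the lower bound on the price of anarchy.

For tightness, let $\beta=c$ if $B\ne\emptyset$ and $\beta=0$ otherwise. Assign the interval $[0,1]$ to each isolated agent and $[0,\beta]$ to each blind agent. Assign the two halves of $[\beta,1]$ to two agents $i,j\in T$, and the empty set to the rest. Let $g(S)$ be the length of the union of the sets assigned to $S$.

Define $u$ by equality in (F1), so that (F2) follows from (2). Then $u_i=u_j=(1-\beta)/2$ and $u(N)=X_g=\ell$. Set $s_i=s_j=1/2$ and $s=0$ elsewhere. Constraint (F3) holds because $\beta\le c$. Constraint (F4) holds because each of $i,j$ observes length $(1+\beta)/2$, and together they observe length $1$. The ratio is $(\ell+c)/((1-c)\ell+c)$. ∎

## III. Numerical Comparison

The table evaluates the formulas above for $k=10$ and $n\ge12$. Without a curvature bound, the guarantee for general VUGs is $1/12$ under all three forms of compromise.

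| $c$ | Isolated (Thm. 1) | Blind (Thm. 1) | Blind, MC (Thm. 3) | Arbitrary views, infimum over $n$ (Cor. 1) |
|---|---|---|---|---|
| 1 | 0.083 | 0.083 | 0.091 | 0.083 |
| 0.9 | 0.168 | 0.161 | 0.181 | 0.092 |
| 0.5 | 0.522 | 0.500 | 0.542 | 0.154 |
| 0.2 | 0.804 | 0.800 | 0.813 | 0.313 |

As an example of Theorem 2, consider a $10\times10$ torus on which each agent observes its four neighbors. The guarantee of [3] is $1/101$. At $c=1/2$, the exact price of anarchy is $13/63\approx0.206$.

## IV. Conclusion

We have determined the price of anarchy of valid utility games with blind and isolated agents at every curvature. The decay to zero in the bound $1/(2+k)$ occurs only at $c=1$. For $0<c<1$ and $k\ge2$, isolation, blindness, and partial blindness have three different worst-case costs, and only the last is unbounded in $k$.

On general graphs, Lemma 1 is exact, and Theorem 2 evaluates it in closed form under the stated conditions. We do not know whether the exact value can be computed in polynomial time for every graph and every curvature.
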